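# Feasible block methods without multipliers for nonconvex optimization with nonlinear coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that changes one block at a time and never violates a linear coupling constraint cannot, in general, reach a stationary point. This is why ADMM relaxes the constraint and introduces a multiplier. We show that for nonlinear coupling constraints both devices are typically unnecessary. Suppose the feasible single-block directions generate the tangent space by Lie brackets of length at most $r$. Then a noisy block proximal method, with no coordination between the blocks, visits an $\varepsilon$-stationary point within $O(\varepsilon^{-2r})$ feasible steps. A polynomial bound also holds for Lipschitz objectives, and a deterministic method with coordinated moves needs $O(\varepsilon^{-2})$ steps. We prove that the bracket condition is generic under mild dimension and rank assumptions, and we classify its failures for a single constraint.

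## 1. Introduction

We study the multiblock problem
$$\operatorname{minimize}\ F(x_1,\dots,x_m)\quad\text{s.t.}\quad \phi(x)=0, \tag{1}$$
where $m\ge2$, $x_i\in\mathbb R^{n_i}$, $n=\sum_i n_i$ and $\phi:\mathbb R^n\to\mathbb R^s$. Let $M\neq\emptyset$ be the feasible set and $J$ the Jacobian of $\phi$. Let $\mu$ be the surface measure on $M$ weighted by $\det(JJ^\top)^{-1/2}$. Our standing hypotheses are the following.

**Assumption 1.**
(H1) $\phi$ is $C^\infty$, and $J$ has rank $s$ on $M$.
(H2) $F$ is locally Lipschitz, its sublevel sets in $M$ are compact, and $\int_M e^{-F}d\mu<\infty$.

Hien and Papadimitriou [12] minimize $F(x)+h(y)$ subject to $\phi(x)+\mathcal By=0$. Their constraint takes the form in (1) once $y$ is appended to the last block. Their method, mADMM, updates one block at a time on the augmented Lagrangian. It requires $\mathcal B$ to be surjective and $\partial F$ to be the product of the partial subdifferentials. Like other Lagrangian methods for nonlinear coupling [3, 5, 6], it passes through infeasible points and maintains a multiplier.

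We ask whether this is necessary. Call a change of one block between two feasible points a *block move*.

*Can block moves alone find a stationary point of (1)?*

For a linear constraint $\sum_iA_ix_i=b$ the answer is no, since block moves conserve every $A_ix_i$. For a nonlinear constraint, however, moving one block turns the directions available to the others.

The feasible block methods we know do not use this effect. Regularized Gauss–Seidel steps under a shared constraint yield generalized Nash points [8], at which each block may have a different multiplier. The authors of [9] update single columns under orthogonality constraints, but add a joint correction step to reconcile the multipliers. The methods in [11, 20] use directions that together span the tangent space, which block moves generally do not. Gradient flows restricted to a bracket-generating distribution are studied in [7], and they too can stop at nonstationary points.

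In this paper we answer the question positively under a bracket condition on $\phi$.

- Replacing minimization by sampling in the feasible block proximal step is enough to find stationary points in polynomially many steps (Theorem 1). Neither a surjective $\mathcal B$ nor the product formula for $\partial F$ is needed. For smooth $F$, the dependence on the noise level is sharp up to logarithms (Proposition 3).
- Coordinated block moves attain the $O(\varepsilon^{-2})$ complexity and the global convergence proved for mADMM (Theorem 2).
- The bracket condition holds for generic single constraints, and for generic couplings of the form in [12], provided every $n_i>s$ (Theorem 3). For $s=1$ we describe how it can fail (Theorem 4).

Several ingredients are borrowed. Conjugated flows come from Sussmann's orbit theorem [19], and brackets were used in [17] to bypass missing communication links in saddle-point dynamics. Our sampling step is a blockwise form of the proximal sampler [15]. Bounding a hitting time by means of a descent vector field is due to Zhang, Liang and Charikar [21], whose noise acts in all directions. The closest Markov chains are Hoff's columnwise Gibbs sampler [13] and the hypoelliptic walks of Lebeau and Michel [14]. Those works treat a fixed target distribution and give no optimization complexity.

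Section 2 introduces the bracket condition, and Section 3 analyzes the two methods. Section 4 determines which couplings qualify, and Section 5 concludes.

**Notation.** $J_i$ is the $s\times n_i$ partial Jacobian. For a vector field $X$ on $M$, $Xf$ is the derivative of $f$ along $X$, and $e^{tX}$ is the flow. The bracket is $[X,W]=D_XW-D_WX$. Divergences and integrals over $M$ are taken with respect to $\mu$. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon,\eta,\delta,T$, except in Section 3.2, where $\delta$ is fixed.

## 2. Preliminaries

### 2.1. Stationary points

Let $\operatorname{grad}F(x)\in T_xM\subset\mathbb R^n$ be the gradient of $F|_M$. It exists almost everywhere on $M$. If $F$ is differentiable, then $\|\operatorname{grad}F\|=\min_\omega\|\nabla F+J^\top\omega\|$.

**Definition 1.** A point $x\in M$ is *$\varepsilon$-stationary* if $\|\operatorname{grad}F(x)\|\le\varepsilon$. It is *$(\eta,\varepsilon)$-stationary* if some convex combination of vectors $\operatorname{grad}F(x')$, with $x'\in M$ and $\|x'-x\|<\eta$, has norm at most $\varepsilon$.

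The first notion implies that of [12], with zero constraint residual. The second is Goldstein's notion [10] on $M$.

### 2.2. Block fields and detours

A *block field* is a smooth tangent vector field on $M$ whose components vanish outside one block. Its flow makes block moves. A *bracket of length $l$* is a field $[X_1,[X_2,\dots,[X_{l-1},X_l]\dots]]$ formed from block fields.

**Condition 1** (order $r\ge2$). The brackets of length at most $r$ span $T_xM$ at every $x\in M$.

**Example 1.** Let $x=[x_1\cdots x_m]\in\mathbb R^{n_0\times m}$ with $m<n_0$, and impose $x^\top x=I$. Let $X_i$ move column $i$ with velocity $(I-xx^\top)e$, where $e$ is a fixed unit vector. At a point with $x^\top e=0$, the bracket $[X_i,X_j]$ moves column $i$ with velocity $x_j$ and column $j$ with velocity $-x_i$. These directions and the block fields span the tangent space, so Condition 1 holds with $r=2$.

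Blockwise minimization nevertheless stalls. Take $F(x)=-\sum_i\langle e_i,x_i\rangle$, and let the top $m$ rows of $x$ form a rotation $R\ne I$ close to $I$. Each column is the unique feasible minimizer given the others. But $x$ is not stationary, because $R$ is not symmetric.

For the rest of Sections 2 and 3, assume Condition 1 and normalize $\min_MF=0$. Fix $F_0\ge0$, and put
$$\Omega=\{x\in M:F\le F_0+1\},\qquad \Omega_1=\{x\in M:F\le F_0+2\}.$$
By compactness, there are block fields $X_1,\dots,X_N$ whose brackets $Y_1,\dots,Y_R$ of length at most $r$ span the tangent spaces near $\Omega_1$. After multiplication by a cutoff equal to $1$ near $\Omega_1$, they have compact support.

Let $0<\delta\le1$. A *letter* is a map $e^{tX_a}$ with $|t|\le\delta$. A *word* is a composition of at most $2r$ letters. A word moves points by at most $C\delta$, and its Jacobian with respect to $\mu$ lies in $[1/C,C]$.

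A *detour* is a field $Z=g^*X_a=(Dg)^{-1}(X_a\circ g)$, where $g$ is a word of at most $r-1$ letters, possibly none. It satisfies $Z=X_a+O(\delta)$ in $C^1$, and
$$e^{tZ}=g^{-1}\circ e^{tX_a}\circ g. \tag{2}$$
Following a detour therefore takes at most $2r-1$ block moves.

**Lemma 1.** There are fields $Y_b^\delta$ converging to $Y_b$ in $C^1$ as $\delta\to0$. Each is a linear combination of at most $2^{r-1}$ detours, with constant coefficients bounded by $\delta^{1-r}$.

*Proof.* Let $Y_b=[X_{a_1},[\dots,[X_{a_l},X_a]\dots]]$ with $l\le r-1$, and let
$$Z(t)=(e^{t_1X_{a_1}})^*\cdots(e^{t_lX_{a_l}})^*X_a .$$
Then $\partial_{t_1}\cdots\partial_{t_l}Z(0)=Y_b$. Let $Y_b^\delta$ be the mixed difference of $Z$ over the vertices of $[0,\delta]^l$, divided by $\delta^l$. It equals the average of $\partial_{t_1}\cdots\partial_{t_l}Z$ over that cube, which gives the convergence. ∎

## 3. Feasible block methods for solving Problem (1)

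With a proximal surrogate and an infinite penalty, the $x_i$-update of mADMM formally minimizes $F+\frac\kappa2\|x_i-x_i^k\|^2$ over the slice $\{x_i:\phi(x_i,x^k_{\ne i})=0\}$. Example 1 shows that this step can stall. We add noise to it.

> **Algorithm 1.** Choose $T,\delta\in(0,1]$ and $x^0\in M$. Let $\pi=e^{-F/T}$, and let $\gamma$ be the density of $N(0,\delta^2I)$. For $k=0,1,\dots$:
>
> 1. Choose a block $i$ uniformly at random, and draw $\zeta\sim N(x_i^k,\delta^2I)$.
> 2. Keep the other blocks. Draw $x_i^{k+1}$ from the conditional law of $x_i$, given $(x^k_{\ne i},\zeta)$, under the measure $\rho_i=\pi(x)\gamma(\zeta-x_i)\,\mu(dx)\,d\zeta$.

When $J_i$ has rank $s$ on the slice, the law in step 2 has surface density proportional to
$$\det(J_iJ_i^\top)^{-1/2}\exp\Big(-\frac1T\Big[F(x_i,x^k_{\neq i})+\frac{T}{2\delta^2}\|x_i-\zeta\|^2\Big]\Big).$$
The algorithm uses no brackets or detours. They appear only in its analysis.

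### 3.1. Iteration complexity

Let $\|f\|$ denote the norm of $L^2(\pi\mu)$. Let $P_i$ be the Markov operator for block $i$, and let $P=\frac1m\sum_iP_i$. If $u_i(x_{\ne i},\zeta)$ is the conditional expectation of $f(x)$ under $\rho_i$, then $\langle f,P_if\rangle=\int u_i^2\,d\rho_i$. The operator $P$ is self-adjoint, $0\preceq P\preceq I$, and
$$\mathcal E(f):=\langle f,(I-P)f\rangle=\frac1m\sum_i\int(f-u_i)^2\,d\rho_i. \tag{3}$$

Call a compact set $G\subset\Omega_1$ *$A$-flat* if, for all words $g$ and detours $Z$,
$$|F\circ g-F|\le AT\ \text{ on }G,\qquad |ZF|\le AT/\delta\ \text{ a.e. on }G.$$

**Proposition 1.** (i) For every letter $g$,
$$\int(f\circ g-f)^2\min(\pi,\pi\circ g)\le C\mathcal E(f).$$
(ii) If $G$ is $A$-flat, then for every word $g$,
$$\int_G|f^2\circ g-f^2|\,\pi\le C_A\,\mathcal E(f)^{1/2}\|f\|.$$

*Proof.* (i) Let $g$ move block $i$. Since $(gx)_{\ne i}=x_{\ne i}$,
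$$(f(gx)-f(x))^2\le2\big(f(gx)-u_i((gx)_{\ne i},\zeta)\big)^2+2\big(f(x)-u_i(x_{\ne i},\zeta)\big)^2.$$
Integrate in $x$ and $\zeta$ against
$$\min\{\pi(x),\pi(gx)\}\cdot\min\{\gamma(\zeta-x_i),\gamma(\zeta-(gx)_i)\}.$$
On the left, the $\zeta$-integral of the second factor is at least $c$, because $\|gx-x\|\le C\delta$. On the right, both terms are at most $C\mathcal E(f)$, by (3) and a change of variables.

(ii) Write $f\circ g-f$ as a telescoping sum over the letters of $g$. For $x\in G$, the value of $\pi$ at every intermediate point is within a factor $e^A$ of $\pi(x)$. Part (i) and changes of variables give
$$\int_G(f\circ g-f)^2\pi\le C_A\mathcal E(f),\qquad \int_G(f\circ g+f)^2\pi\le C_A\|f\|^2.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

The next proposition shows that $\mathcal E$ controls all tangent directions, including those along which no block can move.

**Proposition 2.** Let $\delta$ be small. Let $V$ be a Lipschitz tangent field that vanishes outside an $A$-flat set $G$, with $\|V\|\le A$ and $\|DV\|\le A/\delta$ a.e. Then for all $f\in L^2(\pi\mu)$,
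$$\int\Big(\frac{VF}{T}-\operatorname{div}V\Big)f^2\pi\le C_A\,\delta^{-r}\mathcal E(f)^{1/2}\|f\|. \tag{4}$$

*Proof.* By density, we may take $f$ smooth with compact support. The left side of (4) equals $-\int f^2\operatorname{div}(\pi V)$.

By Lemma 1, the operator $Q=\sum_bY_b^\delta(Y_b^\delta)^\top$ is uniformly invertible on the tangent spaces near $\Omega_1$. Hence $V=\sum_bw_bY_b^\delta$, where $w_b=\langle Y_b^\delta,Q^{-1}V\rangle$. Each $w=w_b$ vanishes off $G$ and satisfies $|w|\le C_A$ and $\|Dw\|\le C_A/\delta$. By Lemma 1 again, it suffices to prove, for every detour $Z$,
$$\Big|\int f^2\operatorname{div}(w\pi Z)\Big|\le C_A\,\delta^{-1}\mathcal E(f)^{1/2}\|f\|. \tag{5}$$

Put $h=\delta^{-1}\int_0^\delta f^2\circ e^{tZ}\,dt$, so that $Zh=\delta^{-1}(f^2\circ e^{\delta Z}-f^2)$. Integration by parts gives
$$\int f^2\operatorname{div}(w\pi Z)=\int(f^2-h)\operatorname{div}(w\pi Z)-\int(Zh)\,w\pi .$$
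The function
$$\operatorname{div}(w\pi Z)=\pi\,(Zw+w\operatorname{div}Z-w\,ZF/T)$$
vanishes off $G$ and is bounded by $C_A\pi/\delta$ on $G$. By (2), $e^{tZ}$ is a word for $0\le t\le\delta$. Proposition 1(ii) therefore bounds both integrals and yields (5). ∎

**Theorem 1.** Suppose Assumption 1 and Condition 1 hold. There are constants $c_0,C$, depending only on $F,\phi,F_0,r$ and the block structure, with the following property. Let $\varepsilon,\eta\in(0,c_0]$. Let the law of $x^0$ be supported in $\{F\le F_0\}$ and have $\mu$-density at most $H$, where $H\ge1$. Then each statement below holds with probability at least $1-CHe^{-1/(2T)}$.

(i) If $\nabla F$ is locally Lipschitz, $\delta\le c_0\varepsilon$ and $T=\delta^2$, then Algorithm 1 visits an $\varepsilon$-stationary point within $C\varepsilon^{-2}\delta^{-2(r-1)}$ steps. For $\delta=c_0\varepsilon$, this is $O(\varepsilon^{-2r})$.

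(ii) If $T=\delta\le c_0\varepsilon\eta$, then Algorithm 1 visits an $(\eta,\varepsilon)$-stationary point within $C\varepsilon^{-2}\delta^{-(2r-1)}$ steps. For $\delta=c_0\varepsilon\eta$, this is $O(\varepsilon^{-(2r+1)}\eta^{-(2r-1)})$.

*Proof.* Let $S$ be the set of points of $\Omega$ that are not stationary in the relevant sense. We first show that every $f$ with $\|f\|=1$ that vanishes off $S$ satisfies
$$\mathcal E(f)\ge\lambda:=c\,\varepsilon^2\delta^{2r}/T^2. \tag{6}$$

*Case (i).* The function $\Theta=(\sum_a(X_aF)^2)^{1/2}$ is Lipschitz. If $\Theta(x)>A\delta$, then one of the $2N$ letters $g=e^{\pm\delta X_a}$ satisfies
$$F(gx)\le F(x)-(A/\sqrt N-C)T.$$
Take $A>C\sqrt N$. On the set where a given $g$ has this property, use $f^2\le2(f\circ g-f)^2+2f^2\circ g$. Proposition 1(i) and a change of variables give
$$\int_{\{\Theta>A\delta\}}f^2\pi\le C\mathcal E(f)+Ce^{-A/\sqrt N}.$$
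Fix $A$ so that the last term is at most $1/2$. If $C\mathcal E(f)\ge1/4$, then (6) holds, since $\varepsilon^2\delta^{2r-4}\le1$. Otherwise,
$$\int_{\{\Theta\le A\delta\}}f^2\pi\ge1/4. \tag{7}$$

The set $G=\{x\in\Omega_1:\Theta\le2A\delta\}$ is $C$-flat. Indeed, $\Theta\le C\delta$ along any word starting in $G$, so $F$ changes along it by at most $C\delta^2=CT$. Also, $|ZF|\le\Theta+C\delta\le CT/\delta$ on $G$.

Let $\chi$ be the truncation of $2-\Theta/(A\delta)$ to $[0,1]$. Let $\chi_0$ be a fixed smooth cutoff that equals $1$ on $\Omega$ and is supported in $\Omega_1$. Define
$$V=\chi_0\,\chi\,\frac{\operatorname{grad}F}{(\|\operatorname{grad}F\|^2+\delta^2)^{1/2}}.$$
Then $V$ vanishes off $G$, $\|V\|\le1$ and $\|DV\|\le C/\delta$. On $S$ we have $VF\ge\chi\varepsilon/2$. By (4) and (7),
$$\frac{\varepsilon}{8T}-\frac C\delta\le C\delta^{-r}\mathcal E(f)^{1/2}.$$
For small $c_0$, the left side is at least $\varepsilon/(16T)$. This proves (6).

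*Case (ii).* Since $F$ is locally Lipschitz and $T=\delta$, the whole of $\Omega_1$ is $C$-flat. Take a maximal $\eta/2$-separated subset $\{p_l\}$ of $S$. By separation, there are unit vectors $v_l$ with $\langle v_l,\operatorname{grad}F\rangle\ge\varepsilon$ a.e. on $M\cap B(p_l,\eta)$.

Put $\tau_l(x)=(1-\|x-p_l\|/\eta)_+$, and let $V(x)$ be the projection onto $T_xM$ of
$$\frac{\sum_l\tau_l(x)v_l}{\max\{1/2,\sum_l\tau_l(x)\}}.$$
The supports of the $\tau_l$ have bounded overlap, and $\sum_l\tau_l\ge1/2$ on $S$. Hence $\|V\|\le1$, $\|DV\|\le C/\eta$, and $VF\ge\varepsilon$ a.e. on $S$. For small $c_0$, the field $V$ is supported in $\Omega_1$, and (4) gives
$$\frac{\varepsilon}{2T}\le\frac\varepsilon T-\frac C\eta\le C\delta^{-r}\mathcal E(f)^{1/2}.$$
This proves (6) again.

*The hitting time.* By (6) and $P\succeq0$, the operator $P_S=1_SP1_S$ has norm at most $1-\lambda$. The density $f_0$ of $x^0$ with respect to $\pi\mu$ is at most $He^{F_0/T}$. Hence $\|f_0\|^2\le He^{F_0/T}$, and
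$$\Pr(x^0,\dots,x^K\in S)=\langle f_0,P_S^K1_S\rangle\le CH^{1/2}e^{F_0/(2T)-\lambda K}.$$
Since $P$ is Markov and self-adjoint, the density of every $x^k$ obeys the same pointwise bound as $f_0$. Therefore
$$\Pr(x^k\notin\Omega)\le He^{F_0/T}e^{-(F_0+1)(1/T-1)}\int e^{-F}\le CHe^{-1/T}.$$
Choose $K=\lceil(1+F_0/2)/(\lambda T)\rceil$. The probability that none of $x^0,\dots,x^K$ is stationary is at most $CH(K+2)e^{-1/T}$. Since $K$ is bounded by a polynomial in $1/T$, both claims follow. ∎

The power of $\delta$ in part (i) cannot be improved.

**Proposition 3.** For every $r\ge2$, there is a polynomial problem with $m=2$ and $s=1$ that satisfies Assumption 1 and Condition 1 with order $r$, and has the following property. For $T=\delta^2$ and suitable initial laws with $F_0=1$ and $H=O(\delta^{-2})$, the probability of visiting a $\frac1{25}$-stationary point within $c\,\delta^{-2(r-1)}/\log^{2r}(1/\delta)$ steps tends to $0$ as $\delta\to0$.

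*Proof.* See Appendix B. ∎

### 3.2. A deterministic method and global convergence under the KŁ property

If the blocks coordinate their moves, the exponent no longer depends on $r$. Let $\nabla F$ be locally Lipschitz, and take $F_0=F(x^0)$. By Lemma 1 with one fixed small $\delta$, there is a finite set $\mathcal Z$ of detours that spans the tangent spaces on $\Omega$. Let $L$ be a common Lipschitz constant of the functions $t\mapsto ZF(e^{tZ}x)$, for $Z\in\mathcal Z$ and $x\in M$.

> **Algorithm 2.** At $x^k$, choose $Z\in\mathcal Z$ maximizing $|ZF(x^k)|$. Set $t=-ZF(x^k)/L$, and reach $x^{k+1}=e^{tZ}x^k$ by the block moves in (2).

**Theorem 2.** Suppose Assumption 1 and Condition 1 hold and $\nabla F$ is locally Lipschitz. For every $x^0\in M$, Algorithm 2 finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ block moves, and all cluster points of $\{x^k\}$ are stationary. If $F|_M$ has the Kurdyka–Łojasiewicz (KŁ) property, then $\{x^k\}$ converges.

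*Proof.* Write $F_k=F(x^k)$ and $\sigma_k=|ZF(x^k)|$. The descent lemma gives $F_k-F_{k+1}\ge\sigma_k^2/(2L)$, so $x^k\in\Omega$ for all $k$. On $\Omega$ we have $\sigma_k\ge c\|\operatorname{grad}F(x^k)\|$, and also $\|x^{k+1}-x^k\|\le C\sigma_k$. Thus $\sum_k\|\operatorname{grad}F(x^k)\|^2\le C$, which proves the first two claims.

For the last claim we use the argument of [1]. Let $F_*=\lim F_k$. If $F_k=F_*$ for some $k$, the sequence is eventually constant. Otherwise, the uniform KŁ inequality on the cluster set [2, Lemma 6] provides a concave function $\psi\ge0$ with
$$\psi'(F_k-F_*)\|\operatorname{grad}F(x^k)\|\ge1\quad\text{for large }k.$$
Since $F_k-F_{k+1}\ge c\|\operatorname{grad}F(x^k)\|\,\|x^{k+1}-x^k\|$, concavity gives
$$\psi(F_k-F_*)-\psi(F_{k+1}-F_*)\ge c\|x^{k+1}-x^k\|.$$
Summation shows that the sequence has finite length. ∎

## 4. Couplings that satisfy Condition 1

Generic pairs of vector fields are bracket generating [16]. Block fields cannot be perturbed independently, since all of them are tied to one map $\phi$. The next theorem shows that perturbing $\phi$ is enough.

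**Theorem 3.** Let $\phi^0$ be $C^\infty$, let $n_i\ge s+1$ for all $i$, and let $d=2ns$.

(i) For almost every polynomial map $p$ of degree at most $d$, the map $\phi=\phi^0+p$ satisfies (H1). Moreover, the brackets of length at most $d$ span $T_xM$ wherever some $J_j(x)$ has rank $s$. In particular, Condition 1 holds if $s=1$.

(ii) Let $\mathcal B$ be surjective, and count $y$ as part of the last block. For almost every $p(x)$ of degree at most $d$, the constraint $\phi^0(x)+p(x)+\mathcal By=0$ satisfies Condition 1 with $r=d$.

(iii) Let $s=1$ and $(n_i-1)(n_j-1)>n$ for all $i\ne j$. Then $\phi^0+p$ satisfies Condition 1 with $r=2$ for almost every $p$ of degree at most $2$.

*Proof.* See Appendix A.1. ∎

The size restriction is natural: if $n_i\le s$, then $J_i$ is typically injective and block $i$ cannot move.

For a single constraint we can say exactly what goes wrong. Let $\Gamma(x)$ be the graph on the blocks in which $i\neq j$ are adjacent if the mixed Hessian $\nabla^2_{ij}\phi(x)$ is nonzero on $\ker J_i\times\ker J_j$. Where all $J_i$ are nonzero, edges persist under small changes of $x$. Hence $\Gamma$ is locally constant on a dense open subset of that region.

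**Theorem 4.** Let $s=1$. Suppose that, near $\bar x$ in $M$, all $J_i$ are nonzero and $\Gamma$ is constant, with connected components $I_1,\dots,I_\nu$.

(i) If $\nu=1$, the brackets of length at most $2$ span the tangent spaces near $\bar x$.

(ii) If $\nu>1$, a neighborhood of $\bar x$ in $M$ is foliated by leaves of codimension $\nu-1$, and all block fields are tangent to the leaves. Each leaf is locally a product $S_1\times\dots\times S_\nu$, where $S_l$ is a hypersurface in the variables $x_{I_l}$.

*Proof.* See Appendix A.2. ∎

Thus the obstruction is a hidden shared variable: once its $\nu-1$ coordinates are fixed, the constraint splits into uncoupled constraints. For a linear constraint, this variable is the allocation $(A_ix_i)_i$. For $\det[x_1\cdots x_m]=0$, it is the hyperplane containing the columns.

By contrast, $\langle x_1,Qx_2\rangle=1$ satisfies Condition 1 with $r=2$ whenever $\operatorname{rank}Q\ge2$. Indeed, $\mathbb R^{n_2}=\ker J_2\oplus\mathbb Rx_2$, so a missing edge would force $\operatorname{Im}Q=\mathbb RQx_2$.

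Finally, a bracket condition cannot be dispensed with.

**Proposition 4.** Let $\phi$ be analytic and satisfy (H1), and let each $J_i$ have constant rank on $M$. Suppose the brackets of all lengths fail to span $T_{x^0}M$. Then, for almost every $a\in\mathbb R^n$, no finite sequence of continuous feasible single-block motions leads from $x^0$ to a stationary point of $\|x-a\|^2$.

*Proof.* By the constant rank theorem, the slices are manifolds with tangent spaces $\ker J_i$. These are spanned by analytic block fields, namely the projections of constant vectors. All reachable points therefore lie in the orbit $O$ of $x^0$ under these fields.

By Nagano's theorem [18, 19], an orbit of analytic fields is an immersed manifold whose tangent spaces are spanned by their brackets. Thus $\dim O<n-s$. A point $x$ is stationary only if $a=x+J(x)^\top\omega$ for some $\omega\in\mathbb R^s$. The image of $O\times\mathbb R^s$ under this map has measure zero. ∎

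## 5. Conclusion

The need to leave the feasible set comes from linear and other decomposable couplings. Under a bracket condition that is generic in the settings of Theorem 3, block moves alone find stationary points, and noise can replace both the multiplier and all coordination between the blocks.

Our bounds count exact block samples or exact block flows, and their constants depend on the problem and its dimension. We do not claim a practical speedup over mADMM, and we do not cover the extended-valued regularizers allowed in [12]. It remains open whether another choice of parameters lowers the exponent $2r$ for Algorithm 1.

## Appendix A. Technical proofs

### A.1. Proof of Theorem 3

For a set $\sigma$ of $s+1$ coordinates in block $i$, define a field $W_\sigma$ supported on $\sigma$ by
$$\langle\xi,W_\sigma\rangle=\det\begin{pmatrix}\xi_\sigma^\top\\ (J_i)_\sigma\end{pmatrix},\qquad \xi\in\mathbb R^{n_i}.$$
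Then $JW_\sigma=0$, so $W_\sigma$ is a block field. Where $J_i$ has rank $s$, these fields span $\ker J_i$, by Cramer's rule.

**Lemma 2.** Let $J_j(x)$ have rank $s$. Suppose that, for each $i\ne j$, the componentwise derivatives $X^kW(x)$ span $\mathbb R^{n_i}$, where $0\le k<r$, $X$ ranges over the fields of block $j$, and $W$ over those of block $i$. Then the brackets of length at most $r$ span $T_xM$.

*Proof.* For any tangent field $U$, the term $D_UX$ in $[X,U]=D_XU-D_UX$ is supported in block $j$. Outside block $j$, the $k$-fold bracket $[X,[\dots,[X,W]]]$ therefore agrees with $X^kW$. So the projections of the brackets to the variables $x_{\ne j}$ span that whole space. The kernel of this projection on $T_xM$ is $\ker J_j$, which is spanned by block fields. ∎

*Part (i).* Sard's theorem, applied to the constant term of $p$, gives (H1) for almost every $p$.

Fix $i\ne j$, a set $\sigma$ of $s+1$ coordinates in block $j$, and one coordinate $\tau\in\sigma$. Let $\mathcal P$ be the space of polynomial maps of degree at most $d$. Consider those $q\in\mathcal P$ whose Jacobian minor on $\sigma\setminus\{\tau\}$ is nonzero at $0$.

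For such $q$, there is a unique local curve $\theta(t)$ through $0$ along which $q$ is constant, only the coordinates in $\sigma$ vary, and $\tau=t$. Put
$$A(t)=D_{x_i}q(\theta(t))\bmod t^d.$$
Its coefficients are rational functions of $q$. Call $A$, and also $q$, *bad* if there is a unit vector $\xi$ such that all maximal minors of $\binom{\xi^\top}{A(t)}$ vanish modulo $t^d$. The bad $q$ form a semialgebraic set $\Sigma$.

Suppose the Taylor polynomial of $\phi$ at $x\in M$ has the required nonzero minor and is not bad. Let $X$ be a block field that near $x$ equals $W_\sigma$ divided by its $\tau$-component. Then no $\xi\ne0$ annihilates all $X^kW(x)$ with $k<d$. This is the hypothesis of Lemma 2 for block $i$.

We claim that $\operatorname{codim}\Sigma>n$. Adding $\sum_{k<d}\tau^kA_kx_i$ to $q$ leaves $\theta$ unchanged and adds $\sum_{k<d}A_kt^k$ to $A(t)$. It therefore suffices to bound the codimension of the bad matrices $A$.

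Fix $\xi$. Since $n_i>s$, there is an $n_i\times s$ matrix $E$ of rank $s$ with $\xi^\top E=0$. By the Cauchy–Binet formula, badness for this $\xi$ implies $\det(A(t)E)\equiv0\bmod t^d$. The map $A\mapsto AE$ is linear and onto.

For a fixed $s\times s$ matrix polynomial $A'$ and a scalar polynomial $b$, factor
$$\det(A'+bI)=\prod_{l=1}^s(b+\lambda_l),$$
where the $\lambda_l$ are complex Puiseux series independent of $b$. If the product has order at least $d$, some factor has order at least $d/s=2n$. The vector of the first $2n$ coefficients of $b$ then takes at most $s$ values. Hence the condition for a fixed $\xi$ has codimension at least $2n$. Letting $\xi$ vary gives
$$\operatorname{codim}\Sigma\ge2n-(n_i-1)>n.$$

If the Taylor polynomial of $\phi^0+p$ at $x$ equals $q$, then $p$ is a smooth function of $(x,q)$. The exceptional $p$ thus lie in a smooth image of $\mathbb R^n\times\Sigma$, which has measure zero in $\mathcal P$. Taking the union over the finitely many choices of $i,j,\sigma,\tau$ proves (i).

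*Part (ii).* Take $j=m$. Choose $\sigma\setminus\{\tau\}$ among the coordinates of $y$ so that the corresponding minor of $\mathcal B$ is nonzero, and let $\tau$ be a coordinate of $x_m$. This choice works at every point. For a polynomial $q$ in $x$ alone, $A(t)=D_{x_i}q(te_\tau)$. The perturbations $\tau^kA_kx_i$ do not involve $y$, so the same dimension count applies.

*Part (iii).* Again (H1) holds for almost every $p$, so at each feasible point some $J_j$ is nonzero. For every skew-symmetric $\Lambda$, the field $\Lambda\nabla_i\phi$ is a block field. The values of these fields, and their derivatives along $\ker J_j$, span $\mathbb R^{n_i}$ as soon as
$$\dim\big(\mathbb R\nabla_i\phi+\nabla^2_{ij}\phi\,\ker J_j\big)\ge2.$$
For fixed $J_j$, failure means that an arbitrary $n_i\times n_j$ matrix, formed from the Taylor coefficients, has rank at most one. This has codimension $(n_i-1)(n_j-1)>n$. We conclude as in part (i). ∎

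### A.2. Proof of Theorem 4

Let $\mathcal D_i=\ker J_i$ and $e_i=\nabla_i\phi/\|\nabla_i\phi\|^2$, both placed in block $i$. Let $U$ and $W$ be fields of blocks $i\ne j$. Differentiate $J_iU=0$ along $W$, and $J_jW=0$ along $U$. This gives
$$[U,W]\equiv\nabla^2_{ij}\phi[U,W]\,(e_i-e_j)\pmod{\mathcal D_i+\mathcal D_j}. \tag{8}$$

For a component $I$ of $\Gamma$, let $\mathcal A_I$ be the distribution of tangent vectors supported in the blocks of $I$. It is involutive. It is spanned by the $\mathcal D_i$ and the differences $e_i-e_j$, with $i,j\in I$. Since $I$ is connected, (8) shows that $\mathcal A_I$ is spanned by the block fields of $I$ and their brackets of length two. For $\nu=1$, this proves (i).

Now let $\mathcal A=\bigoplus_I\mathcal A_I$, which has rank $n-\nu$. Let $X$ be a field of block $j$. We show that $[X,\mathcal A_I]\subset\mathcal A$ for every $I$. This is clear if $j\in I$.

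If $j\notin I$, then (8) gives $[\mathcal D_j,\mathcal D_i]\subset\mathcal D_j+\mathcal D_i$ for $i\in I$. For block fields $U,W$ of $I$, the Jacobi identity then gives
$$[X,[U,W]]=[[X,U],W]+[U,[X,W]]\in\mathcal A_I+\mathcal D_j .$$
So bracketing with any block field preserves $\mathcal A$. By the Jacobi identity, the same holds for brackets of length two. Hence $\mathcal A$ is involutive.

The Frobenius theorem gives leaves of dimension $n-\nu$, that is, of codimension $\nu-1$ in $M$. The projection of a leaf to the variables $x_I$ has constant rank $\sum_{i\in I}n_i-1$, so its local image is a hypersurface. The leaf lies locally in the product of these hypersurfaces and has the same dimension. It is therefore open in that product. ∎

## Appendix B. An example: proof of Proposition 3

Take $x_1=(a,u)$, $x_2=(b,v)$ and
$$\phi=u-v-a^{r-1}b,\qquad F=\tfrac12(a^2+b^2+v^2).$$
In the coordinates $(a,b,v)$ on $M$, the measure $\mu$ is Lebesgue measure, and Assumption 1 holds. The fields $\partial_a$ and $\partial_b-a^{r-1}\partial_v$ are block fields. Bracketing the second with the first $r-1$ times gives a nonzero multiple of $\partial_v$, so Condition 1 holds with order $r$. Differentiating $F$ in the tangent direction that increases $u$ and $v$ equally gives $\|\operatorname{grad}F\|\ge|v|/\sqrt2$.

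Let $x^0$ be uniform on $[-\delta,\delta]^2\times[1/8,1/4]$. Put $\ell=\log(1/\delta)$ and
$$B=\{|a|\le\delta\ell,\ |b|\le\delta\ell,\ |v|\le1/2\}.$$

*The coordinates $a$ and $b$ stay small.* Consider a step from a point of $B$, and write $\zeta=x_i+(\xi_1,\xi_2)$. Outside an event of probability $Ce^{-c\ell^2}$, both $|\xi_1|$ and $|\xi_2|$ are at most $\delta\ell/10$.

If block 2 is chosen, the new $b$ is Gaussian with variance at most $\delta^2/2$ and mean $(b+\xi_1+a^{r-1}v)/2+o(\delta)$. The mean has modulus at most $0.8\,\delta\ell+o(\delta)$.

If block 1 is chosen, the density of the new value $a'$ is proportional to that of $N((a+\xi_1)/2,\delta^2/2)$ multiplied by
$$\exp\big(-(b(a'^{\,r-1}-a^{r-1})-\xi_2)^2/(2\delta^2)\big).$$
This factor is at most $1$ everywhere. For small $\delta$, it is at least $e^{-\ell^2/100}$ on $|a'|\le\delta\ell$. The Gaussian mass outside that interval is at most $2e^{-\ell^2/5}$.

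In both cases, the bounds on $|a|$ and $|b|$ fail after the step with probability at most $Ce^{-c\ell^2}$. This is negligible over polynomially many steps.

*The coordinate $v$ moves slowly.* While these bounds hold, each step changes $v$ by at most $\Delta=2(\delta\ell)^r$. We apply Carne's argument [4] to the self-adjoint contraction $P_B=1_BP1_B$.

Let $\mathcal T_j$ be the Chebyshev polynomials, and let $\mathsf S_k$ be a simple random walk on $\mathbb Z$. Then $P_B^k=\mathbb E\,\mathcal T_{|\mathsf S_k|}(P_B)$, and $\|\mathcal T_j(P_B)\|\le1$. Let $f_0$ be the initial density with respect to $\pi\mu$. Let $f_1$ be the indicator of $B\cap\{v\notin[1/16,5/16]\}$. Then $\langle f_0,\mathcal T_j(P_B)f_1\rangle=0$ whenever $j\Delta<1/16$. Also, $\|f_0\|\|f_1\|\le e^{1/\delta^2}$ for small $\delta$. Hoeffding's inequality gives
$$\langle f_0,P_B^kf_1\rangle\le2\exp\Big(\frac1{\delta^2}-\frac1{512\,k\Delta^2}\Big).$$
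For $k\le c\,\delta^{-2(r-1)}\ell^{-2r}$ with $c$ small, the right side is at most $2e^{-1/\delta^2}$.

A union bound shows that, with probability tending to one, $v\ge1/16$ at all these steps. Then $\|\operatorname{grad}F\|\ge1/(16\sqrt2)>1/25$ throughout. ∎
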